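\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nm}{n_{\min}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large\bf Consistency thresholds for high-dimensional quadratic classifiers\\ with unknown covariance matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Aoshima and Yata proved that quadratic classifiers with known weight matrices have vanishing misclassification rates in non-sparse settings. We study what is required when the weights are unknown. For diagonal weights we give a classifier that is consistent under their conditions for known weights, even with fixed sample sizes. For the full inverse covariance matrices we give a classifier that, under a fourth moment condition, needs a divergence between the populations of larger order than $1+(p+\psi)/n^{1/2}$. Here $\psi$ is the sum of the squared eigenvalues beyond an index proportional to $n$, in units of the smallest eigenvalue. We assume neither sparsity nor an eigenvalue model. We prove a minimax lower bound of the same form for every spectrum whose median and minimum are comparable. Together the bounds give necessary and sufficient conditions for spiked spectra, power-law spectra and spectra with bounded average. In the last case, a divergence proportional to $p$ can require $n/p^{2/3}\to\infty$.
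\\[2mm]
{\small\noindent\textbf{Keywords:} Discriminant analysis; Heterogeneity; Large $p$ small $n$; Minimax lower bound; Spiked eigenvalues}
\end{abstract}

\section{Introduction}
Two high-dimensional populations may be easy to tell apart even when neither can be estimated, because many small differences add up. We ask how much training data this takes when the covariance matrices are unknown and unstructured.

Let $\pi_i$, $i=1,2$, be $p$-variate populations with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$. The eigenvalues of $\Sigma_i$ are $\lambda_{i1}\ge\dots\ge\lambda_{ip}$ and its diagonal elements are $\sigma_{i(j)}$. Put $\mu_{12}=\mu_1-\mu_2$ and $\Sigma_{12}=\Sigma_1-\Sigma_2$, and let $i'$ be the index other than $i$. We observe independent samples $x_{i1},\dots,x_{in_i}$ from $\pi_i$ and write $\nm=\min\{n_1,n_2\}\ge2$ and $N=n_1+n_2$. The probability that a rule misclassifies a new observation $x_0$ from $\pi_i$ is $e(i)$. The rule is \emph{consistent} if $e(1)+e(2)\to0$ as $p\to\infty$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\tr(A^TB)$, and $\preceq$ for the semidefinite order.

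Aoshima and Yata (2019a), abbreviated AY and cited with the numbering of the arXiv version, assign $x_0$ to the class minimizing
$$
(x_0-\bar x_i)^TA_i(x_0-\bar x_i)-\tr(S_{in_i}A_i)/n_i-\log|A_i|,
$$
where $\bar x_i$ and $S_{in_i}$ are the sample mean and covariance matrix. Their principal choices of weights are
$$
\mbox{(I) } A_i=I_p,\quad \mbox{(II) } A_i=\frac{p}{\tr(\Sigma_i)}I_p,\quad
\mbox{(III) } A_i=\diag(\sigma_{i(1)},\dots,\sigma_{i(p)})^{-1},\quad \mbox{(IV) } A_i=\Sigma_i^{-1}.
$$
Their Theorem 2.1 gives consistency when
$\Delta_i=\mu_{12}^TA_{i'}\mu_{12}+\tr\{\Sigma_i(A_{i'}-A_i)\}+\log|A_{i'}^{-1}A_i|\ (\ge0)$
dominates several variance terms. That theorem treats the $A_i$ as known. When the weights (III) or (IV) are estimated, the conditions become much stronger. With $\Delta_{\min}=\min\{\Delta_1,\Delta_2\}$, AY need sub-Gaussian coordinates and
\begin{equation}
\frac{p^2\log p}{\nm\Delta_{\min}^2}\to0\ \mbox{ for (III)},\qquad
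\frac{p^4\log p}{\nm\Delta_{\min}^2}\to0\ \mbox{ for (IV)}.\label{old}
\end{equation}
For (IV) they also need eigenvalues bounded away from $0$ and $\infty$; see their Corollaries 4.3 and 4.5.

Other work on unequal covariance matrices follows three lines. Li and Shao (2015), Cai and Zhang (2021) and Wang, Wu and Yao (2021) impose sparsity, and the last two papers also prove lower bounds. Aoshima and Yata (2019b), Ishii, Yata and Aoshima (2022) and Luo et al.\ (2025) use spiked eigenvalue models. The third line takes $n_i$ proportional to $p$ and bounded eigenvalues. For $p/n_i\to c_i<1$, Yang and Cheng (2018) obtain consistency when $\|\mu_{12}\|^2$, or the number of eigenvalues of $\Sigma_1\Sigma_2^{-1}$ away from one, is of larger order than $p^{1/2}$. The same scale appears for kernel methods; see Liao and Couillet (2019). We know of no earlier result that describes how the threshold for unequal covariance matrices depends on a general spectrum.

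We show that not knowing the weights (I) to (III) costs nothing in the conditions of AY's Corollary 2.1. For (IV) there is a cost, which we express through
\begin{align*}
\Delta&=\mu_{12}^T(\Sigma_1^{-1}+\Sigma_2^{-1})\mu_{12}+\tr(\Sigma_1\Sigma_2^{-1}+\Sigma_2\Sigma_1^{-1})-2p,\\
\psi(r)&=\lambda_*^{-2}\sum_{i=1}^2\sum_{j>r}\lambda_{ij}^2,\qquad \lambda_*=\min\{\lambda_{1p},\lambda_{2p}\}.
\end{align*}
Thus $\Delta=\Delta_1+\Delta_2$ for (IV). The critical size of $\Delta$ is
\begin{equation}
1+\{p+\psi(r)\}/\nm^{1/2}.\label{crit}
\end{equation}
Our upper bound has $r$ equal to a small multiple of $\nm$, and our lower bound has $r=3N$. For bounded eigenvalues and $\nm\asymp p$, (\ref{crit}) is the known scale $p^{1/2}$. The main new points are the term $\psi(r)$, which leaves out the leading eigenvalues however large they are, and the proof that this term cannot be avoided.

Section 2 treats (I) to (III), and Section 3 treats (IV). Section 4 gives the lower bound and the resulting thresholds. Section 5 contains concluding remarks. All proofs are in the appendices.

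\section{Consistency property for (I) to (III)}
\subsection{Preliminary}
Our basic assumption is the following.
\begin{description}
\item[(A-1)] There is a constant $K\ge2$ such that, for $i=1,2$, the vector $z=x_{i1}-\mu_i$ satisfies
\begin{equation}
\Var(z^TAz)\le K\tr\{A^T\Var(z)A\Var(z)\}\quad\mbox{for every square matrix }A.\label{mom}
\end{equation}
\end{description}
Gaussian populations satisfy (A-1) with $K=2$. The factor model (A-i) of AY, with fourth moments at most $K+1$, also satisfies it. Indeed, its factors obey $\Var(y^TAy)=\sum_ja_{jj}^2\{E(y_j^4)-1\}+2\sum_{j\ne k}a_{jk}^2$ for symmetric $A$. In this section only, we also use the standing assumption of AY:
\begin{description}
\item[(A-2)] There is a constant $b$ with $|\mu_{12j}|\le b$ and $1/b\le\sigma_{i(j)}\le b$ for all $i,j$.
\end{description}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, and on $b$ where (A-2) is assumed.

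\subsection{A classifier without estimated weights}
Let $\nm\ge4$, and set aside two observations $x_i^*,x_i^{**}$ from each sample. Let $d=(\sigma_{1(j)}-\sigma_{2(j)})_{j\le p}$. From the remaining observations, estimate $\mu_{12}$ and $d$ by the differences $\hat\mu$ and $\hat d$ of the sample means and unbiased sample variances. Put
$$
f(x)=\hat\mu^Tx+(x-x_1^*)^T\diag(\hat d)(x-x_2^*).
$$
We assign $x_0$ to $\pi_1$ exactly when
\begin{equation}
2f(x_0)>f(x_1^{**})+f(x_2^{**}).\label{drule}
\end{equation}
Let $\Delta_{(d)}=\|\mu_{12}\|^2+\|d\|^2$, $\lambda_{\max}=\max_i\lambda_{i1}$ and $\tr(\Sigma_{\max}^2)=\max_i\tr(\Sigma_i^2)$.

\begin{thm}\label{thmd}
Under (A-1) and (A-2), the rule (\ref{drule}) satisfies
$$
e(1)+e(2)\le C\Big\{\frac{\lambda_{\max}}{\Delta_{(d)}}+\frac{\tr(\Sigma_{\max}^2)}{\nm\Delta_{(d)}^2}\Big\}.
$$
\end{thm}

\begin{cor}\label{cord}
Assume (A-1) and (A-2). Suppose that $\lambda_{\max}/\Delta_{\min}\to0$ and $\tr(\Sigma_{\max}^2)/(\nm\Delta_{\min}^2)\to0$ for one of (I) to (III). Then (\ref{drule}) is consistent, whether or not $\nm$ diverges.
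\end{cor}

These are the conditions (C-i') and (C-ii') that AY use for known weights. Neither sub-Gaussian tails nor (\ref{old}) is needed.

\section{Consistency property for (IV)}
We do not try to estimate $\Sigma_i^{-1}$ in norm. We construct a random matrix that acts as a regularized inverse on average, and we use two independent copies of it.

\subsection{Preliminary}
Let $n=\lfloor(\nm-2)/17\rfloor$ and $q=\min\{n,p\}$. If $n=0$, any rule may be used. Split each sample into eight blocks of size $2n$, a validation block of size $n$, and two observations $x_i^*,x_i^{**}$. Write block $l=0,\dots,7$ of sample $i$ as $x_{ik}^{(l)},\acute x_{ik}^{(l)}$, $k=1,\dots,n$.

The construction has four parameters:
$$
i\in\{1,2\},\quad \varepsilon\in\{0,\varepsilon_0\},\quad m\in\{1,\dots,n\},\quad\theta>0,
\qquad\mbox{where }\varepsilon_0=(1+q/n^{1/2})^{-1/2}.
$$
The vectors
$$
z_k^{(l)}=2^{-1/2}\big\{x_{ik}^{(l)}-\acute x_{ik}^{(l)}+\varepsilon^{1/2}(x_{i'k}^{(l)}-\acute x_{i'k}^{(l)})\big\}
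$$
have mean zero and covariance matrix $\Sigma=\Sigma_i+\varepsilon\Sigma_{i'}$. Let the columns of $U$ be an orthonormal basis of the span of $z_1^{(0)},\dots,z_m^{(0)}$. For $l=1,\dots,6$, put
$$
S_l=\frac1n\sum_{k=1}^nz_k^{(l)}z_k^{(l)T},\qquad H_l=U(U^TS_lU)^+U^T,\qquad P_l=I_p-S_lH_l,
$$
where $+$ denotes the Moore--Penrose inverse. Thus $P_lz$ is the residual of $z$ after least squares regression on $U^Tz$. Define
$$
R=P_1^TP_2+\theta H_3,\qquad R'=P_4^TP_5+\theta H_6.
$$

\begin{pro}\label{prop}
Assume (A-1). There is $c_1=c_1(K)\in(0,1)$ with the following property for $n\ge C$. Let
$$
m=\lfloor c_1n/2\rfloor,\quad r=\lfloor c_1m\rfloor,\quad t=\sum_{j>r}\lambda_j(\Sigma)^2,\quad\theta^2=(p+t)/q,
$$
where $\lambda_j(\Sigma)$ is the $j$-th largest eigenvalue. Outside an event of probability at most $C/n$, block $0$ determines matrices $B\succ O$ and $\Theta\succeq O$ such that the following hold conditionally on that block.
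\begin{itemize}
\item[(i)] $B\succeq c(I_p+\Sigma/\theta)^{-1}$, $\|B^{1/2}\Sigma B^{1/2}\|\le C\theta$ and $\|B^{1/2}\Sigma B^{1/2}\|_F^2\le Cq\theta^2$.
\item[(ii)] With probability at least $1-C/n$, $B^{-1/2}RB^{-1/2}=Y+Z$, where $Y$ is a function of block $3$ and $Z$ is a function of blocks $1$ and $2$.
\item[(iii)] $O\preceq Y\preceq CI_p$, and $P\{\tr(YA)<\tr(A)/2\}\le C/n$ for every fixed $A\succeq O$.
\item[(iv)] $E(Z)=O$, $Z^T$ has the same law as $Z$, and $E\langle A,Z\rangle^2\le n^{-1}\tr(A^T\Theta A\Theta)$ for every $A$. Moreover, $\|\Theta\|\le C$ and $\|\Theta\|_F^2\le Cn$.
\end{itemize}
\end{pro}

The form of $R$ is suggested by the randomized range finder and the Nystr\"om preconditioner (Halko, Martinsson and Tropp, 2011; Frangella, Tropp and Udell, 2023). Those methods can multiply vectors by $\Sigma$, whereas we only have samples. Removing bias by multiplying independent estimates is familiar from the cross-data-matrix method; see Yata and Aoshima (2013).

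\subsection{The classifier and its error rates}
An unbiased estimator of $D=\Sigma_{i'}+\mu_{12}\mu_{12}^T-\Sigma_i$ is
$$
\hat D=\frac1n\sum_{k=1}^n\Big\{(x_{i'k}^{(7)}-x_{ik}^{(7)})(x_{i'k}^{(7)}-x_{ik}^{(7)})^T-(\acute x_{ik}^{(7)}-x_{ik}^{(7)})(\acute x_{ik}^{(7)}-x_{ik}^{(7)})^T\Big\}.
$$
For a closed interval $\mathcal I$, consider the rule that assigns $x_0$ to $\pi_i$ exactly when
\begin{equation}
T(x_0)=(x_0-x_i^*)^TR\hat DR'^T(x_0-x_i^{**})\in\mathcal I.\label{rule}
\end{equation}
We choose $(i,\varepsilon,m,\theta,\mathcal I)$ to minimize the number of errors on the two validation blocks. We call the resulting rule preconditioned quadratic discriminant analysis (PQDA). Without $R$ and $R'$, the score is essentially a difference of means for a quadratic kernel; see Gerber et al.\ (2023) for tests of that type.

PQDA uses no population quantity, not even $K$. It can be computed in polynomial time: $T$ is quadratic in $\theta$, so for each $(i,\varepsilon,m)$ the order of the validation scores changes at only $O(n^2)$ values of $\theta$.

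Let $\rho\ (\ge1)$ be the largest of the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ and $\Sigma_2\Sigma_1^{-1}$.

\begin{thm}\label{thmu}
Assume (A-1). There are $\gamma,C>0$, depending only on $K$, such that with
$$
\Delta_*=1+\{p+\psi(\gamma\nm)\}/\nm^{1/2},
$$
PQDA satisfies, for all $p,n_1,n_2$,
\begin{equation}
e(1)+e(2)\le C\Big(\frac{\Delta_*+\rho}{\Delta}+\frac{\log\nm}{\nm}\Big)^{1/2}.\label{up1}
\end{equation}
If both populations are also log-concave, for example Gaussian, then
\begin{equation}
e(1)+e(2)\le C\Big(\frac{\Delta_*}{\Delta}+\frac1{\nm}\Big)^{1/5}.\label{up2}
\end{equation}
\end{thm}

Hence, under (A-1) and $\nm\to\infty$, PQDA is consistent if
\begin{description}
\item[(C-1)] $\Delta_*/\Delta\to0$ \quad and \quad {\bf (C-2)} $\rho/\Delta\to0$.
\end{description}
For log-concave populations (C-1) suffices.

\begin{rem}
When $\Delta\to\infty$, (C-2) follows from AY's condition (C-iii), which for (IV) reads $\tr\{(I_p-\Sigma_i\Sigma_{i'}^{-1})^2\}=o(\Delta_i^2)$. It cannot be dropped under (A-1) alone. Let $y$ equal $0$ with probability $1/2$ and $\pm2^{1/2}$ with probability $1/4$ each. Let the first coordinate be $y$ in $\pi_1$ and $ay$ in $\pi_2$, with the other coordinates independent standard normal. Then (C-1) holds if $\nm\to\infty$ and $a\to\infty$ fast enough, but every rule has $e(1)+e(2)\ge1/2$.
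\end{rem}

\subsection{Comparison with the plug-in classifiers}
If the eigenvalues are bounded away from $0$ and $\infty$, then (C-1) and (C-2) reduce to
$$
\Delta\to\infty\quad\mbox{and}\quad p^2/(\nm\Delta^2)\to0.
$$
This lowers the sample size in (\ref{old}) by a factor of order $p^2\log p$ and replaces sub-Gaussian tails by four moments. It is also weaker than condition (5.3) of AY, which is designed for sparse covariance matrices. When $\Delta\asymp p$, the sample size may diverge arbitrarily slowly, whereas (\ref{old}) requires $\nm/(p^2\log p)\to\infty$.

Condition (C-1) keeps this form if $o(\nm)$ eigenvalues are made arbitrarily large. If $p\le\gamma\nm$, then $\psi(\gamma\nm)=0$ and it has this form for all covariance matrices.

\section{Optimality of the classifier}
\subsection{Lower bound}
Let $\ell=(\ell_1,\dots,\ell_p)$, which may depend on $p$, satisfy the following.
\begin{description}
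\item[(A-3)] $\ell_1\ge\dots\ge\ell_p=1$, and $\ell_{\lceil p/2\rceil}\le b$ for a constant $b$.
\end{description}
The second requirement holds whenever $\sum_j\ell_j=O(p)$. Let $\cG(\ell,\Delta_0)$ be the set of pairs of Gaussian populations with $\ell_j/2\le\lambda_{ij}\le2\ell_j$ for all $i,j$ and with $\Delta\ge\Delta_0$.

\begin{thm}\label{thml}
There is an absolute constant $c_0>0$ with the following property. Assume (A-3), $0<\Delta_0\le c_0p$ and
\begin{equation}
\Delta_0=O\Big(1+\frac{p+\sum_{j>3N}\ell_j^2}{\nm^{1/2}}\Big)\quad\mbox{as }p\to\infty.\label{low}
\end{equation}
Then, with the infimum taken over all classification rules,
$$
\liminf_{p\to\infty}\ \inf\ \sup_{\cG(\ell,\Delta_0)}\{e(1)+e(2)\}>0.
$$
This remains true if the supremum is restricted to pairs with $\mu_1=\mu_2=0$ and $\Sigma_2/2\preceq\Sigma_1\preceq2\Sigma_2$.
\end{thm}

On these restricted pairs, Theorem 2.1 of AY gives consistency with known weights (IV) once $\Delta/\{1+(p/\nm)^{1/2}\}\to\infty$. So no rule that has to learn the weights can be consistent under the conditions of that theorem alone.

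\subsection{Sample sizes and thresholds}
Let $n_*$ be the smallest positive integer $k$ with
$$
p+\sum_{j>k}\ell_j^2\le k^{1/2}\Delta_0.
$$

\begin{cor}\label{corn}
Assume (A-3), $\Delta_0\to\infty$ and $\Delta_0\le c_0p$. If $\nm/n_*\to\infty$, then PQDA is consistent uniformly over $\cG(\ell,\Delta_0)$. If $N<n_*/3$, then no rule is.
\end{cor}

When the tail sums vary regularly, the two conditions meet exactly.

\begin{cor}\label{cors}
Assume $n_1\asymp n_2$, $\Delta_0\to\infty$ and $\Delta_0\le c_0p$. Consider one of the following classes, with its exponent $a$.
\begin{itemize}
\item[(a)] $\cG(\ell,\Delta_0)$ under (A-3), where $\ell_{k+1}=O(1)$ for some $k=o(\nm)$; here $a=0$.
\item[(b)] $\cG(\ell,\Delta_0)$ with $\ell_j=(p/j)^\alpha$ for a fixed $\alpha>1/2$; here $a=2\alpha-1$.
\item[(c)] All Gaussian pairs with $\lambda_{ip}\ge1/2$, $\tr(\Sigma_i)\le4p$ and $\Delta\ge\Delta_0$; here $a=1$.
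\end{itemize}
A uniformly consistent rule exists if and only if
\begin{equation}
\frac{p}{\nm^{1/2}\Delta_0}\Big(1+\frac p{\nm}\Big)^a\to0,\label{iff}
\end{equation}
and PQDA is then such a rule.
\end{cor}

For example, let $\Delta_0=c_0p$. In (a) the condition is $\nm\to\infty$. In (c) it is $\nm/p^{2/3}\to\infty$. The hardest spectra in (c) have on the order of $N$ eigenvalues of size $p/N$. A few eigenvalues of size $p$ do not change the threshold.

\section{Concluding remarks}
With comparable sample sizes, the cost of unknown covariance matrices is governed by the squared eigenvalues beyond the sample size. One rule attains the threshold in all the classes of Corollary \ref{cors} without being told which class applies.

We have not optimized the constants, the sample splitting, or the exponents in (\ref{up1}) and (\ref{up2}), and we make no claim about performance in small samples. The thresholds are worst cases over the eigenvectors, so structured differences, such as those in Section 2, can be easier. When $n_1$ and $n_2$ have different orders, the tail indices $\gamma\nm$ and $3N$ are far apart and our bounds need not match.

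\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}
This appendix proves the theorems. The lemmas, the proposition and the corollaries are proved in Appendix B.

Property (\ref{mom}) is preserved by linear maps. It is also preserved by sums of independent centered vectors. To see this, take $A$ symmetric, which suffices. Then $z_1^TAz_1$, $z_2^TAz_2$ and $2z_1^TAz_2$ are uncorrelated, the last has variance $4\tr\{A\Var(z_1)A\Var(z_2)\}$, and $4\le2K$. In particular, a stack of independent centered observations satisfies (\ref{mom}).

Put $\Sigma_+=\Sigma_1+\Sigma_2$ and $\Omega=\Sigma_++\mu_{12}\mu_{12}^T$. Let each of $u,v$ be a difference of two independent observations; they may share observations. Separating their means gives
\begin{equation}
\Var(u^TAv)\le C\{\tr(A^T\Omega A\Sigma_+)+\tr(A^T\Sigma_+A\Omega)\}.\label{bil}
\end{equation}
If all the observations come from $\pi_1$, both $\Omega$ and $\Sigma_+$ may be replaced by $\Sigma_1$.

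Next, suppose a random matrix $F$ satisfies $E\langle A,F\rangle^2\le\tr(A^TC_1AC_2)$ for all $A$. Taking $A$ of rank one gives
\begin{equation}
E(F^TQF)\preceq\tr(C_1Q)C_2\quad\mbox{for }Q\succeq O.\label{sand}
\end{equation}
Finally, we use Theorem 8 of Carbery and Wright (2001). If $g$ is a polynomial of degree at most two in a log-concave random vector and $E|g|>0$, then
\begin{equation}
P(|g|\le uE|g|)\le Cu^{1/2}\quad\mbox{for all }u>0,\label{cw}
\end{equation}
with an absolute constant $C$.

\begin{proof}[Proof of Theorem \ref{thmd}]
Let $Q=\Omega\circ\Sigma_+$ be the entrywise product. The entries of $\Omega$ are bounded by (A-2), so $\|Q\|\le C\lambda_{\max}$ by Schur's inequality, and $\|Q\|_F^2\le C\tr(\Sigma_{\max}^2)$. We have $\Var(\hat\mu)\preceq C\Sigma_+/\nm$. A sample variance is an average of estimators based on disjoint pairs, so (\ref{bil}) gives $\Var(\hat d)\preceq CQ/\nm$.

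Given $(\hat\mu,\hat d)$, the value of $f$ at an independent observation from $\pi_i$ has mean $m_i=\hat\mu^T\mu_i+\sum_j\hat d_j\sigma_{i(j)}$. By (\ref{bil}), its conditional variance is at most $C(\hat\mu^T\Sigma_+\hat\mu+\hat d^TQ\hat d)$. The expectation of this bound is at most
$$
C\{\lambda_{\max}\Delta_{(d)}+\tr(\Sigma_{\max}^2)/\nm\}.
$$
Also, $m_1-m_2$ has mean $\Delta_{(d)}$ and variance at most $C\lambda_{\max}\Delta_{(d)}$. The rule is correct if $m_1-m_2>\Delta_{(d)}/2$ and each value of $f$ in (\ref{drule}) is within $\Delta_{(d)}/8$ of its conditional mean. Chebyshev's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmu}]
We may assume $n\ge C$. Rescaling the data does not change the family (\ref{rule}), so we may also assume $\lambda_*=1$.

\emph{Step 1: validation.}
Condition on everything except the validation blocks and $x_0$. For fixed $(i,\varepsilon,m)$, write $T=T_0+\theta T_1+\theta^2T_2$. The event $T\in\mathcal I$ is an intersection of two half-spaces in $(T_0,T_1,T_2)$. The family therefore induces at most $4n(n+1)^8$ labelings of $n$ points. By the Vapnik--Chervonenkis inequality, the sum of the error rates of PQDA exceeds that of any member of the family by at most $C(n^{-1}\log n)^{1/2}$. It remains to exhibit one good member. It may depend on the populations and on the other blocks.

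\emph{Step 2: parameters and signal.}
Choose coordinates for the moment in which $\Sigma_1=I_p$, $\Sigma_2=\diag(\rho_j)$ and $\mu_{12}=(\nu_j)$. Then $\Delta=\sum_j\{\nu_j^2+\nu_j^2/\rho_j+(\rho_j-1)^2/\rho_j\}$. After exchanging the labels if necessary, one of
$$
J=\sum_{\rho_j>1}(\rho_j-1)^2/\rho_j,\qquad J'=\sum_j\nu_j^2
$$
is at least $\Delta/4$. Take $i=1$. Take $\varepsilon=\varepsilon_0$ to prove (\ref{up1}) and $\varepsilon=0$ to prove (\ref{up2}). Let $m,r,t,\theta$ be as in Proposition \ref{prop}, in the original coordinates, and condition on a block $0$ for which its conclusions hold. Note that $\theta\ge1$. Put
$$
\omega=\theta^2/\varepsilon_0^2=(p+t)(q^{-1}+n^{-1/2}).
$$
Approximating each $\Sigma_i$ by a matrix of rank at most $r/2$ shows that $t\le2\psi(r/2)\le2\psi(\gamma\nm)$ for a suitable $\gamma$. Also $p/q\le1+p/n$, and $t>0$ implies $q\ge r\ge cn$. Hence $1\le\omega\le C\Delta_*$. Let $\eta=(\omega+\rho)/\Delta$ when $\varepsilon=\varepsilon_0$, and $\eta=\omega/\Delta$ when $\varepsilon=0$. We may assume $\eta\le1/32$, since otherwise the claimed bound is trivial.

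Let $G=\tr(BDBD)$ and $\delta=\varepsilon/\theta$. Since $I_p\preceq\Sigma_1$, Proposition \ref{prop}(i) gives $B\succeq c(\Sigma_1+\delta\Sigma_2)^{-1}$. The quantity $\tr(BDBD)$ is monotone in $B\succeq O$. With $g=\sum_j\nu_j^2/(1+\delta\rho_j)$, we therefore have
$$
CG\ge\sum_j\frac{(\rho_j-1)^2}{(1+\delta\rho_j)^2}+2\sum_j\frac{\nu_j^2(\rho_j-1)}{(1+\delta\rho_j)^2}+g^2
\ge\frac{J}{2(1+\delta^2\rho)}+\frac{J'^2}{2(1+\delta\rho)^2}-2.
$$
Here we used that the middle term is at least $-2g$, that $g^2-2g\ge g^2/2-2$, and that $(1+\delta\rho_j)^2\le2\rho_j(1+\delta^2\rho)$ for $\rho_j>1$. As $\delta$ equals $\omega^{-1/2}$ or $0$, the right side is at least $\min\{\omega/(8\eta),\omega/(32\eta^2)\}-2\ge\omega/(16\eta)$. Thus
\begin{equation}
\omega/G\le C\eta.\label{sig}
\end{equation}

\emph{Step 3: the mean of the score.}
Multiply every observation by $B^{1/2}$, and keep the same symbols for the transformed $\Sigma,\Sigma_i,\Sigma_+,\Omega,D,\hat D$. Now $G=\|D\|_F^2$ and $\Omega=2\Sigma_1+D$. At a cost of $C/n$ in probability, we may take the score to be
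$$
T(x)=(x-x_1^*)^TM(x-x_1^{**}),\qquad M=\tilde R\hat D\tilde R'^T,
$$
where $\tilde R=Y+Z$ and $\tilde R'=Y'+Z'$ are independent copies, independent of $\hat D$.

For $A\succeq O$, let $\cL(A)=E(\tilde R^TA\tilde R)=E(\tilde RA\tilde R^T)$. By (\ref{sand}), $\cL(A)\preceq E(YAY)+n^{-1}\tr(\Theta A)\Theta$. Hence
\begin{equation}
\|\cL(A)\|_F\le C\|A\|_F,\qquad\|\cL(A)\|\le C(\|A\|+n^{-1/2}\|A\|_F).\label{L}
\end{equation}
Using $\Sigma_1\preceq\Sigma$, $q\theta^2\le n^{1/2}\omega$ and $\theta^2\le\omega\le CG$, we get
\begin{equation}
\|\cL(\Sigma)\|\le C\theta,\qquad\|\cL(\Omega)\|\le CG^{1/2},\qquad\|\Omega\|_F^2\le C(n^{1/2}\omega+G).\label{norms}
\end{equation}
By (\ref{bil}),
\begin{equation}
E\langle A,\hat D-D\rangle^2\le Cn^{-1}\tr(A^T\Omega A\Omega).\label{Dvar}
\end{equation}

Given $M$, the score $T(x_0)$ has mean $\tr(M\Sigma_1)$ under $\pi_1$ and mean $\tr(M\Sigma_1)+\langle M,D\rangle$ under $\pi_2$. These means average over $x_0,x_1^*,x_1^{**}$. We have
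$$
\langle M,D\rangle=\tr(YDY'D)+\langle Z,D\tilde R'D\rangle+\langle Z',DYD\rangle+\langle\hat D-D,\tilde R^TD\tilde R'\rangle.
$$
Apply Proposition \ref{prop}(iii) to $Y$ with $A=DY'D$, and to $Y'$ with $A=D^2$. The first term is then at least $G/4$ with probability at least $1-C/n$. The second term has mean square at most $Cn^{-1}\tr\{\cL(D^2)D^2\}\le CG^2/n$, and the third also has mean square at most $CG^2/n$. By (\ref{Dvar}), the fourth has mean square at most $Cn^{-1}G\|\cL(\Omega)\|^2\le CG^2/n$. Consequently,
\begin{equation}
P(\langle M,D\rangle<G/8)\le C/n.\label{gap}
\end{equation}

\emph{Step 4: the error rates.}
For $O\preceq A_1,A_2\preceq\Omega$, (\ref{sand}) and (\ref{sig}) to (\ref{Dvar}) give
\begin{align*}
E\tr(M^TA_1MA_2)&=E\tr\{\hat D\cL(A_1)\hat D\cL(A_2)\}\\
&\le G\|\cL(A_1)\|\,\|\cL(A_2)\|+Cn^{-1}\tr\{\Omega\cL(A_1)\}\tr\{\Omega\cL(A_2)\}\\
&\le G\|\cL(A_1)\|\,\|\cL(A_2)\|+CG^2(\eta^2+n^{-1}).
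\end{align*}
Let $v_i$ be the expectation of $\Var\{T(x_0)\mid M\}$ when $x_0$ comes from $\pi_i$. By (\ref{bil}) and (\ref{norms}),
$$
v_1\le CG^2(\eta+n^{-1}).
$$
When $\varepsilon=\varepsilon_0$, we have $\Sigma_+\preceq\Sigma/\varepsilon_0$ and so $\|\cL(\Sigma_+)\|\le C\omega^{1/2}$. In that case
$$
v_2\le CG^2(\eta^{1/2}+n^{-1}).
$$
Let $\mathcal I$ have center $\tr(M\Sigma_1)$ and half-length $uG$. For $\varepsilon=\varepsilon_0$, take $u=1/16$. By (\ref{gap}) and Chebyshev's inequality, the errors sum to at most $C(\eta^{1/2}+n^{-1})$. With Step 1, this proves (\ref{up1}).

For $\varepsilon=0$, the error under $\pi_1$ is at most $C(\eta+n^{-1})/u^2$. Under $\pi_2$ and given $M$, the variable $T(x_0)-\tr(M\Sigma_1)$ is a quadratic polynomial in the log-concave vector $(x_0,x_1^*,x_1^{**})$, with mean $\langle M,D\rangle$. By (\ref{cw}) and (\ref{gap}), the error under $\pi_2$ is at most $C(u^{1/2}+n^{-1})$. Taking $u=(\eta+n^{-1})^{2/5}$ proves (\ref{up2}).
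\end{proof}

\begin{proof}[Proof of Theorem \ref{thml}]
We may assume $n_1=\nm$. Constants may now depend on $b$ and on the constant in (\ref{low}). The \emph{affinity} of two laws is $\int\min(dP_1,dP_2)$. It equals the least possible sum of the two error probabilities of a test between them. It is at least $\exp(-\mathrm{KL})/2$, where KL is their Kullback--Leibler divergence (Tsybakov, 2009, Lemma 2.6).

We also use the following bound. For $k\ge k'$, the singular values of a $k\times k'$ standard Gaussian matrix lie within $k'^{1/2}+u$ of $k^{1/2}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

\emph{Step 1: a prior.}
Let $d=\lfloor p/2\rfloor$, $\nu=\lfloor p^2/(100\Delta_0)\rfloor$, $\Lambda=\diag(\ell)$ and $\tau=\sum_{j>3N}\ell_j^2$. By taking $c_0$ small, we make $\nu/p$ exceed any required absolute constant. Let $\nu V^{-1}$ be a $d\times d$ standard Wishart matrix with $\nu+d+1$ degrees of freedom. Let $H$ be an independent Haar orthogonal matrix. Take zero means and
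$$
\Sigma_1=H\Lambda^{1/2}\diag(I_{p-d},V)\Lambda^{1/2}H^T,\qquad\Sigma_2=H\Lambda H^T.
$$
With probability tending to one, $\|V-I_d\|\le1/10$, and then $\Delta\ge\|V^{-1}-I_d\|_F^2/2$.

Split the Gaussian matrix defining $\nu V^{-1}$ into $G_1$ and $G_2$, with $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$ columns. Given $G_1$, the variable $\|G_1^TG_2\|_F^2$ is at least $\lambda_{\min}(G_1^TG_1)$ times a $\chi^2_{d_1d_2}$ variable. So, with probability tending to one,
$$
\Delta\ge\|G_1^TG_2\|_F^2/\nu^2\ge p^2/(100\nu)\ge\Delta_0.
$$
The prior thus gives mass $1-o(1)$ to the restricted class. It suffices to bound from below the affinity of the two prior mixtures for the training data and $x_0$.

\emph{Step 2: reduction to inner products.}
Write every observation as $H\Lambda^{1/2}w$. Let $W$ be the $N\times p$ matrix whose rows are the training vectors $w^T$, and let $w_0$ correspond to $x_0$. Let $Y$ consist of the last $d$ columns of $W$, and let $Y_1$ consist of the rows of $Y$ from $\pi_1$. Put
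$$
\zeta=n_1/(\nu+n_1),\qquad\hat V=(1-\zeta)I_d+\zeta Y_1^TY_1/n_1.
$$
By conjugacy, $E(V\mid W)=\hat V$, and the predictive law of the last $d$ coordinates of $w_0$ under $\pi_1$ is the mixture of $N_d(0,s\hat V)$ over an independent $s=(\nu+n_1)/\chi^2_{\nu+n_1+2}$. Generate $s$ under both labels. Then $(W,s)$ has the same law under both. Given $(W,s)$,
$$
w_0\sim N_p(0,I_p+X)\mbox{ under }\pi_1,\qquad w_0\sim N_p(0,I_p)\mbox{ under }\pi_2,\qquad X=\diag(O,s\hat V-I_d).
$$
Since $H$ is Haar distributed, the law of the observed data given $(W,w_0)$ depends only on their Gram matrix. We may therefore reveal $(W,s)$ and bound the conditional affinity for
\begin{equation}
(h,\ w_0^T\Lambda w_0),\qquad h=W\Lambda w_0.\label{stat}
\end{equation}

The inverse Wishart moment formulas (von Rosen, 1988) give $E(V)=I_d$ and, for symmetric $A$,
$$
\Var\langle A,V\rangle=\frac{2(\tr A)^2+2\nu\tr(A^2)}{(\nu+1)(\nu-2)}\le\frac{C\|A\|_F^2}{\nu}.
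$$
Since $E(V\mid W)=\hat V$ and $E(\hat V-I_d\mid V)=\zeta(V-I_d)$, we have $\Var\langle A,\hat V\rangle=\zeta\Var\langle A,V\rangle$. With (\ref{low}), this gives
$$
E\|\hat V-I_d\|_F^2\le C\min\{\Delta_0,\ n_1\Delta_0^2/p^2\}\le C(1+\tau/p)^2.
$$
Also $s=1+O_P(p^{-1/2})$. With probability tending to one, $\zeta\|Y_1^TY_1/n_1-V\|$ is at most an absolute constant times $(d/\nu)^{1/2}+d/\nu$. Hence, for small $c_0$,
\begin{equation}
P(\|X\|\le1/2)\to1,\qquad\|X\|_F=O_P(1+\tau/p),\qquad\tr(\Lambda X)=O_P(p^{1/2}).\label{X}
\end{equation}
If $\tau\le2b^2p$, the conditional KL divergence for $w_0$ itself is $O_P(1)$, and the result follows. Passing to subsequences, we assume from now on that $\tau>2b^2p$. Then $\sum_{3N<j\le p-d}\ell_j^2\ge\tau/2$, and in particular $3N<p$.

\emph{Step 3: the inner products $h$.}
Let $J$ be the coordinate projection onto $\{j:N<j\le p-d\}$, and let $\kappa=\lambda_{\min}(W\Lambda^2JW^T)$. These columns of $W$ are standard Gaussian. Divide them into consecutive groups of $2N$, discarding an incomplete group. Let $\sigma_k$ be the least singular value of the $k$-th group. Then
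$$
\kappa\ge\sum_k\ell_{N+2Nk}^2\sigma_k^2,\qquad2N\sum_k\ell_{N+2Nk}^2\ge\tau/2.
$$
Proposition 10.2 of Halko, Martinsson and Tropp (2011) gives $E(\sigma_k^{-1})\le e(2/N)^{1/2}$. By Jensen's inequality, $E(\kappa^{-1/2})\le C\tau^{-1/2}$.

The two covariance matrices of $h$ are $\Gamma+F$ and $\Gamma$, where $\Gamma=W\Lambda^2W^T\succeq\kappa I_N$ and $F=W\Lambda X\Lambda W^T$. Since $\|Y\|^2=O_P(p)$, we have $\|F\|_F\le b^2\|Y\|^2\|X\|_F=O_P(\tau)$. Thus
\begin{equation}
\|F\|_F/\kappa=O_P(1).\label{F}
\end{equation}
When $\|X\|\le1/2$, the KL divergence for $h$ is at most $\|F\|_F^2/\kappa^2$.

\emph{Step 4: the squared norm.}
Let $\Pi=\Lambda W^T\Gamma^{-1}W\Lambda$. This is an orthogonal projection of rank $N$, and $\Pi w_0$ is a function of $h$. Let $\beta=\|\Lambda(I_p-\Pi)\|_F$. By the Eckart--Young theorem,
$$
\beta^2\ge\sum_{j>N}\ell_j^2\ge\max\{\|\Lambda J\|_F^2,\ p\}.
$$
Put $L=\Lambda^2W^T\Gamma^{-1}$, so that $\Lambda\Pi=LW\Lambda$. Then
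$$
\kappa^{1/2}\|L\|_F\le\|LW\Lambda J\|_F=\|\Lambda\Pi J\|_F\le\|\Lambda J\|_F+\beta\le2\beta.
$$
As $\|\Gamma^{-1}W\Lambda\|\le\kappa^{-1/2}$, it follows that
$$
|\tr(\Pi\Lambda\Pi X)|=|\tr(\Gamma^{-1}W\Lambda LF)|\le2\beta\|F\|_F/\kappa.
$$
Let $Q=\Lambda-\Pi\Lambda\Pi$. We have $\|Q\|_F\le2\beta$. By (\ref{X}) and (\ref{F}), $\tr(QX)/\beta=O_P(1)$. The statistic (\ref{stat}) is a function of $(h,y)$, where
$$
y=\{w_0^TQw_0-\tr(Q)\}/\beta.
$$

For large $p$ there is therefore an event for $(W,s)$, of probability at least $1/2$, on which $\|X\|\le1/2$, $E_i(y^2)\le C$ for both labels $i$, and the laws of $h$ have affinity at least a constant $a_0>0$. Fix $(W,s)$ in this event.

Given $h$, the variable $y$ is a convex quadratic polynomial in a Gaussian vector. Let $m_i(h)$ and $C_i$ be the conditional mean and covariance matrix of $w_0$. Since $\Var_i(w_0)\succeq I_p/2$, we have $C_i\succeq(I_p-\Pi)/2$. The conditional variance
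$$
v_i(h)=\Var_i(y\mid h)=\beta^{-2}\{4m_i(h)^T\Lambda C_i\Lambda m_i(h)+2\tr(\Lambda C_i\Lambda C_i)\}
$$
is a polynomial of degree at most two in $h$. Its mean is at least $2\beta^{-2}\tr\{\Lambda C_i\Lambda\Var_i(w_0)\}\ge1/2$. By (\ref{cw}) and Markov's inequality, there is a constant $M\ge1$ such that
$$
E_i(y^2\mid h)\le M^2\quad\mbox{and}\quad v_i(h)\ge M^{-2}
$$
hold outside a set of $h$ of $P_i$-probability at most $a_0/4$. The set where they hold for both labels has mass at least $a_0/2$ under the minimum of the two densities of $h$. On that set, Lemma \ref{lemo} bounds the conditional affinity for $y$ from below by $c(M)$. The affinity for $(h,y)$ is thus at least $a_0c(M)/2$, which proves the theorem.
\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}
The first lemma uses the small-ball method of Koltchinskii and Mendelson (2015).

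\begin{lem}\label{lems}
There is $c_1=c_1(K)\in(0,1)$ with the following property. Let $z_1,\dots,z_k$ be i.i.d.\ centered vectors with covariance matrix $\Sigma\succ O$ that satisfy (\ref{mom}). Let $0\le r\le c_1k$ and $t=\sum_{j>r}\lambda_j(\Sigma)$. With probability at least $1-e^{-c_1k}$,
$$
\sum_{l=1}^kz_lz_l^T+tI\succeq c_1k\Sigma.
$$
\end{lem}
\begin{proof}
Let $a=1/\{4(K+1)\}$, $c_1=a^2/256$ and $\phi(u)=\min\{|u|,1\}$. It suffices to consider vectors in $\mathcal V=\{v:v^T\Sigma v=1,\ t\|v\|^2\le c_1k\}$. For these, $E(v^Tz_1)^4\le K+1$, and the Paley--Zygmund inequality gives $E\phi(v^Tz_1)\ge a$.

Let $y=k^{-1/2}\sum_l\epsilon_lz_l$, with independent random signs $\epsilon_l$. Split $y$ along the first $r$ eigenvectors of $\Sigma$ and the rest. By the Cauchy--Schwarz inequality, $E\sup_{\mathcal V}v^Ty\le r^{1/2}+(c_1k)^{1/2}$. Symmetrization and contraction give
$$
E\sup_{v\in\mathcal V}\Big\{E\phi(v^Tz_1)-\frac1k\sum_l\phi(v^Tz_l)\Big\}\le4c_1^{1/2}=a/4.
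$$
By the bounded difference inequality, the supremum is at most $a/2$ with probability at least $1-e^{-ka^2/8}$. On that event, $k^{-1}\sum_l(v^Tz_l)^2\ge a^2/4\ge c_1$ throughout $\mathcal V$.
\end{proof}

\begin{lem}\label{lemr}
Let $(e_k,h_k)$, $k=1,\dots,n$, be i.i.d.\ centered vectors that satisfy (\ref{mom}), with $\Var(e_k)=\Xi$, $\Var(h_k)=I_d$, $E(e_kh_k^T)=O$ and $d\le c_1n/2$. Let $\Gamma=\sum_kh_kh_k^T$ and $\cE=\{\Gamma\succeq(c_1n/2)I_d\}$. Put $\xi=(\sum_ke_kh_k^T)\Gamma^{-1}$ on $\cE$ and $\xi=O$ otherwise. Then $P(\cE^c)\le e^{-c_1n}$, and
$$
E(\xi\xi^T)\preceq C\Xi,\qquad\Var\langle A,\xi\rangle\le Cn^{-1}\tr(A^T\Xi A)\quad\mbox{for every }A.
$$
\end{lem}
\begin{proof}
The probability bound is Lemma \ref{lems} with $r=d$. We have $\xi\xi^T\preceq Cn^{-1}\sum_ke_ke_k^T$, which gives the first inequality. With $a=\tr(A^T\Xi A)$, it also gives $E\|\xi^TA\|_F^4\le Ca^2$.

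Define $\Gamma_-,\cE_-,\xi_-$ from the first $n-1$ pairs, with the same threshold $c_1n/2$. Then $\cE_-\subset\cE$, $P(\cE_-^c)\le e^{-c_1(n-1)}$ and $E\|\xi_-^TA\|_F^2\le Ca$. Let $E_n$ and $\Var_n$ refer to the last pair given the others. By the Efron--Stein inequality,
$$
\Var\langle A,\xi\rangle\le nE\Var_n\langle A,\xi\rangle.
$$
Since $\langle A,\xi\rangle^2\le d\|\xi^TA\|_F^2$, the event $\cE_-^c$ contributes at most $Cn^2ae^{-c_1(n-1)/2}\le Ca/n$.

On $\cE_-$, the rank-one update formula gives $\langle A,\xi-\xi_-\rangle=Q/(1+L)$, where
$$
Q=(e_n-\xi_-h_n)^TA\Gamma_-^{-1}h_n,\qquad L=h_n^T\Gamma_-^{-1}h_n\ge0.
$$
By (\ref{mom}) and $\|\Gamma_-^{-1}\|\le C/n$,
$$
\Var_n(Q)\le\frac{C(a+\|\xi_-^TA\|_F^2)}{n^2},\qquad(E_nQ)^2\le\frac{Cd\|\xi_-^TA\|_F^2}{n^2},\qquad\Var_n(L)\le\frac{Cd}{n^2}.
$$
Comparing $Q/(1+L)$ with $E_nQ/(1+E_nL)$, we obtain
$$
\Var_n\{Q/(1+L)\}\le2\Var_n(Q)+2(E_nQ)^2\Var_n(L)\le Cn^{-2}(a+\|\xi_-^TA\|_F^2).
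$$
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $c_1$ from Lemma \ref{lems}. The matrix $U$ has $d\le\min\{m,q\}$ columns. Define
$$
W=(U^T\Sigma U)^{-1/2}U^T,\quad H=W^TW,\quad\Pi=\Sigma^{1/2}H\Sigma^{1/2},\quad P_*=I_p-\Sigma H.
$$
Then $\Pi$ is the orthogonal projection onto the range of $\Sigma^{1/2}U$. Put
$$
\Xi=P_*\Sigma P_*^T=\Sigma^{1/2}(I_p-\Pi)\Sigma^{1/2}\preceq\Sigma.
$$
Apply Lemma \ref{lems} to $\Sigma^{1/2}z_k^{(0)}$, $k\le m$, whose covariance matrix is $\Sigma^2$. With probability at least $1-e^{-c_1m}$, every unit vector $v$ with $\Pi v=0$ satisfies $(v^T\Sigma v)^2\le v^T\Sigma^2v\le t/(c_1m)$. Since $\|\Xi\|=\|(I_p-\Pi)\Sigma(I_p-\Pi)\|$ and $\lambda_j(\Xi)\le\lambda_j(\Sigma)$, we get
\begin{equation}
\|\Xi\|^2\le t/(c_1m)\le C\theta^2,\qquad\|\Xi\|_F^2\le r\|\Xi\|^2+t\le2q\theta^2.\label{Xi}
\end{equation}
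Condition on such a block $0$.

Apply Lemma \ref{lemr} in block $l$ to $e=P_*z$ and $h=Wz$, obtaining $\Gamma_l,\cE_l,\xi_l$. On $\cE_l$,
$$
H_l=nW^T\Gamma_l^{-1}W,\qquad P_l=P_*-\xi_lW.
$$
Let $\tilde P_l=P_*-\xi_lW$, $\bar\xi=E(\xi_l)$ and $\bar P=P_*-\bar\xi W$. Note that $\bar\xi\bar\xi^T\preceq C\Xi$. Set
$$
B=\bar P^T\bar P+\theta H.
$$

For (i), write $v=\bar Pv+(\Sigma W^T+\bar\xi)Wv$. Since $\|\Sigma^{1/2}W^T\|\le1$ and $\|\Sigma^{-1/2}\bar\xi\|\le C$,
$$
\|(I_p+\Sigma/\theta)^{-1/2}v\|\le\|\bar Pv\|+C\theta^{1/2}\|Wv\|\le C(v^TBv)^{1/2}.
$$
This proves the lower bound on $B$. Next,
$$
\bar P\Sigma\bar P^T=\Xi+\bar\xi\bar\xi^T\preceq C\Xi,\qquad\Sigma^{1/2}B\Sigma^{1/2}=\Sigma^{1/2}\bar P^T\bar P\Sigma^{1/2}+\theta\Pi.
$$
The two norm bounds follow from (\ref{Xi}).

Statement (ii) holds on $\cE_1\cap\cE_2\cap\cE_3$ with
$$
Y=B^{-1/2}(\bar P^T\bar P+\theta H_31_{\cE_3})B^{-1/2},\qquad Z=B^{-1/2}Z_0B^{-1/2},\qquad Z_0=\tilde P_1^T\tilde P_2-\bar P^T\bar P.
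$$

For (iii), $H_3\preceq CH$ on $\cE_3$, so $O\preceq Y\preceq CI_p$. Let $A'=WB^{-1/2}AB^{-1/2}W^T\succeq O$. By (\ref{mom}) and Chebyshev's inequality, $\tr(\Gamma_3A')/n\le2\tr(A')$ with probability at least $1-K/n$. On $\cE_3$, the Cauchy--Schwarz inequality gives $\{\tr(A')\}^2\le\tr(\Gamma_3^{-1}A')\tr(\Gamma_3A')$. On both events, $n\tr(\Gamma_3^{-1}A')\ge\tr(A')/2$, and hence $\tr(YA)\ge\tr(A)/2$.

For (iv), the mean and the symmetry in law follow because $\tilde P_1$ and $\tilde P_2$ are i.i.d. Let $F_l=\tilde P_l-\bar P$. Lemma \ref{lemr} gives $E\langle A,F_l\rangle^2\le Cn^{-1}\tr(A^T\Xi AH)$. We have $Z_0=F_1^T\bar P+\bar P^TF_2+F_1^TF_2$. With $Q=\bar P^T\Xi\bar P$, and using (\ref{sand}) for the last term,
$$
E\langle A,Z_0\rangle^2\le\frac Cn\{\tr(A^THAQ)+\tr(A^TQAH)\}+\frac{C\|\Xi\|_F^2}{n^2}\tr(A^THAH).
$$
By (\ref{Xi}), the bound in (iv) therefore holds with $\Theta=CB^{-1/2}(\theta H+Q/\theta)B^{-1/2}$. The matrix $\theta B^{-1/2}HB^{-1/2}$ has norm at most one and rank at most $q$. Also $\|\bar PB^{-1/2}\|\le1$. So (\ref{Xi}) gives $\|\Theta\|\le C$ and $\|\Theta\|_F^2\le Cq\le Cn$.
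\end{proof}

\begin{lem}\label{lemo}
For $M\ge1$ there is $c(M)>0$ with the following property. Let each of $y_1,y_2$ be a convex polynomial of degree at most two in a Gaussian vector, with $E(y_i^2)\le M^2$ and $\Var(y_i)\ge M^{-2}$. Then their laws have affinity at least $c(M)$.
\end{lem}
\begin{proof}
It suffices to show that any such $y$ has density bounded below, in terms of $M$, on a subset of $\mathcal I=[3M,3M+1]$ of measure at least $2/3$. Write
$$
y=m+\sum_jX_j,\qquad X_j=a_j(g_j^2-1)+b_jg_j,
$$
with independent standard normal $g_j$, $a_j,b_j\ge0$ and $a_1=\max_ja_j$. Let $\sigma^2=\sum_j(2a_j^2+b_j^2)$. The $N(m,\sigma^2)$ density is at least some $c'=c'(M)>0$ on $\mathcal I$.

By Theorem 2.2 of Chatterjee (2009), the total variation distance between $y$ and $N(m,\sigma^2)$ is at most
$$
2\sqrt5\,\sigma^{-2}(E\|\nabla y\|^4)^{1/4}(E\|\nabla^2y\|^4)^{1/4}\le CMa_1.
$$
Choose $\alpha=\alpha(M)>0$ so that this is at most $c'/6$ when $a_1\le\alpha$. In that case the density of $y$ is at least $c'/2$ on $\mathcal I$, outside a set of measure at most $1/3$.

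Suppose instead that $a_1>\alpha$. For $u\in[0,6M+1]$, the equation $a_1(g^2-1)+b_1g=u$ has a root with $0<g\le\{1+(6M+1)/\alpha\}^{1/2}$. Since $a_1,b_1\le M$, the density of $X_1$ on $[0,6M+1]$ is bounded below in terms of $M$. Also $P(|y-X_1|\le3M)\ge8/9$. By convolution, the density of $y$ is bounded below on all of $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cord}]
We have $\Delta_1+\Delta_2=\mu_{12}^T(A_1+A_2)\mu_{12}+\tr\{\Sigma_{12}(A_2-A_1)\}$. For (I), (II) and (III), the trace equals
$$
0,\qquad\frac{p(\sum_jd_j)^2}{\tr(\Sigma_1)\tr(\Sigma_2)},\qquad\sum_j\frac{d_j^2}{\sigma_{1(j)}\sigma_{2(j)}},
$$
respectively. Each is at most $b^2\|d\|^2$. So $\Delta_{\min}\le C\Delta_{(d)}$, and Theorem \ref{thmd} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corn}]
On $\cG(\ell,\Delta_0)$ we have $\psi(r)\le32\sum_{j>r}\ell_j^2$. If $\nm/n_*\to\infty$, then eventually $\gamma\nm\ge n_*$, and
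$$
\Delta_*/\Delta\le1/\Delta_0+32(n_*/\nm)^{1/2}\to0.
$$
Now use (\ref{up2}). If $3N<n_*$, then $p+\sum_{j>3N}\ell_j^2>(3N)^{1/2}\Delta_0$, so (\ref{low}) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cors}]
In (b), $p+\sum_{j>r}\ell_j^2\asymp p(1+p/r)^{2\alpha-1}$ for $r\ge1$. In (c), $\sum_{j>r}\lambda_{ij}^2\le\{\tr(\Sigma_i)\}^2/r$. Condition (\ref{iff}) forces $\nm\to\infty$. In all three cases we then have $p+\psi(\gamma\nm)=O\{p(1+p/\nm)^a\}$, and (\ref{up2}) gives sufficiency.

If (\ref{iff}) fails, then $\Delta_0=O\{p\nm^{-1/2}(1+p/\nm)^a\}$ along a subsequence. In (a) and (b), this implies (\ref{low}) along that subsequence. In (c), when $6N<p/2$, take $\ell_j=p/(6N)$ for $j\le6N$ and $\ell_j=1$ otherwise. Then $\sum_{j>3N}\ell_j^2\ge p^2/(12N)$. When $6N\ge p/2$, take all $\ell_j=1$. In both cases $\sum_j\ell_j\le2p$, so class (c) contains $\cG(\ell,\Delta_0)$, and (A-3) and (\ref{low}) hold. Theorem \ref{thml} gives necessity.
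\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aoshima, M. and Yata, K. (2019a). High-dimensional quadratic classifiers in non-sparse settings. \textit{Methodol. Comput. Appl. Probab.}, \textbf{21}, 663--682. arXiv:1503.04549.
\item Aoshima, M. and Yata, K. (2019b). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. \textit{Ann. Inst. Statist. Math.}, \textbf{71}, 473--503.
\item Cai, T.T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. \textit{Ann. Statist.}, \textbf{49}, 1537--1568.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Math. Res. Lett.}, \textbf{8}, 233--248.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields}, \textbf{143}, 1--40.
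\item Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item Frangella, Z., Tropp, J.A. and Udell, M. (2023). Randomized Nystr\"om preconditioning. \textit{SIAM J. Matrix Anal. Appl.}, \textbf{44}, 718--752.
\item Gerber, P.R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043.
\item Halko, N., Martinsson, P.G. and Tropp, J.A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \textit{SIAM Rev.}, \textbf{53}, 217--288.
\item Ishii, A., Yata, K. and Aoshima, M. (2022). Geometric classifiers for high-dimensional noisy data. \textit{J. Multivariate Anal.}, \textbf{188}, 104850.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \textit{Int. Math. Res. Not.}, \textbf{2015}, 12991--13008.
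\item Li, Q. and Shao, J. (2015). Sparse quadratic discriminant analysis for high dimensional data. \textit{Statist. Sinica}, \textbf{25}, 457--473.
\item Liao, Z. and Couillet, R. (2019). Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788.
\item Luo, W., Li, H., Bai, Z. and Liu, Z. (2025). Spectrally-corrected and regularized QDA classifier for spiked covariance model. arXiv:2503.13582.
\item Tsybakov, A.B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\item von Rosen, D. (1988). Moments for the inverted Wishart distribution. \textit{Scand. J. Statist.}, \textbf{15}, 97--109.
\item Wang, W., Wu, J. and Yao, Z. (2021). High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.
\item Yang, Q. and Cheng, G. (2018). Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.
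\item Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. \textit{J. Multivariate Anal.}, \textbf{122}, 334--354.
\end{list}

\end{document}
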